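\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\IG}{\operatorname{IG}}
\newcommand{\hIG}{\widehat{\operatorname{IG}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Dt}{\mathcal{D}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ead}{\mathcal{E}_{\mathrm{ad}}}
\newcommand{\Efix}{\mathcal{E}_{\mathrm{fix}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\title{Sharp Error Bounds for Random Feature Information Gain\\ with Adaptive and Fixed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
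\maketitle

\begin{abstract}
Random Feature Information Gain (\texttt{RFIG}) is an exploration bonus that approximates the information gain of a Gaussian process with $D$ random Fourier features. For $n$ observations and regularization $\lambda$, the error bound of Radji and Maillard requires $D$ to grow like $s^4$, where $s\asymp1+n/\lambda$. We determine the worst-case error up to universal constants. Let $H$ be the entropy of the domain, which is at most its dimension times a logarithm. When the data may depend on the features, the error is of order $\lambda^{-1}\min\{1,\sqrt{Hs\log s/D}\}$, and a corresponding bound holds for the relative error. When the data are fixed in advance, the product $Hs\log s$ becomes the sum $H+s\log s$. We prove matching lower bounds in both settings, for $\lambda\ge1$ and $H\gtrsim\log s$. The Gaussian kernel on a ball of logarithmic radius attains the adaptive rate up to logarithmic factors.
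\end{abstract}

\section{Introduction}

Optimistic agents in Reinforcement Learning (RL) receive a bonus for visiting states about which they know little. In a continuous state space, a natural bonus is the information gain of a Gaussian process (GP). \citet{radji} compute it with random Fourier features (RFFs) and call the result \texttt{RFIG}. Their error bound depends on the features only through the uniform error of the kernel approximation, so it holds for all data sets at once. This property matters in RL: the features determine the bonus, and the bonus determines which states are visited.

\paragraph{Research question.} Their bound asks for a number of features proportional to $(1+n/\lambda)^4$. At the value $\lambda=1$ used in their experiments, this is $n^4$. The bound is also additive, whereas the bonus shrinks during training and is rescaled before the agent uses it. We therefore ask:
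\begin{center}
\textit{How many random Fourier features does an accurate information gain require,\\ and how many more are needed when the data depend on the features?}
\end{center}

\paragraph{Starting point.} The posterior variance is the value of a ridge regression in frequency space. We compare the exact and approximate objectives of this regression, instead of perturbing a matrix inverse. The ridge penalty limits how sharply a residual can concentrate on rare frequencies, which leads to upper bounds. For lower bounds, we design data sets whose optimal residuals reach this limit.

\paragraph{Contributions.} Put $s=4(1+n/\lambda)$, and let $H$ be the entropy of the domain, defined in \eqref{eq:param}. We show that $O(\eta^{-2}Hs\log s)$ features give relative error $\eta$ simultaneously for all data sets and queries (Theorem~\ref{thm:main}). For data fixed in advance, the additive error is governed by $H+s\log s$ (Theorem~\ref{thm:fixed}). Both additive rates are optimal up to universal constants, including the factor $\log s$ (Theorem~\ref{thm:lower}). Adaptivity can therefore square the number of features required. The Gaussian kernel is within logarithmic factors of the adaptive worst case (Proposition~\ref{prop:gauss}).

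\paragraph{Outline.} Section~\ref{sec:der} gives the comparison of objectives, and Section~\ref{sec:upper} the error bounds. Sections~\ref{sec:lower} and~\ref{sec:gauss} state the lower bounds. Section~\ref{sec:rl} discusses what they mean for exploration.

\section{Related Work}

Our results connect three lines of work.

\paragraph{Kernel approximation.} Uniform bounds on the RFF kernel error go back to \citet{rr}, and \citet{ss} obtained the optimal rate in $D$. Inserting the latter in the bound of \citet{radji} leaves the factor $s^4$ unchanged. \citet{avron} show that $\eta^{-2}n/\lambda$ features, times a logarithm, give an $\eta$-spectral approximation of one fixed regularized Gram matrix. They also show that order $n/\lambda$ is necessary for the Gaussian kernel. Their upper bound needs data independent of the features. Their lower bound concerns the worst direction of a matrix, which need not be the direction that determines a posterior variance.

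\paragraph{Variance starvation.} RFFs are known to underestimate uncertainty on large data sets \citep{wang}. Remedies with guarantees change the features, using quadrature \citep{mutny} or adaptively resampled Nystr\"om dictionaries \citep{calandriello}. We study the plain i.i.d.\ features on which \texttt{RFIG} is built.

\paragraph{Restricted isometries.} Our adaptive upper bound reduces to a quadratic process on an $\ell_1$ ball. Such processes were analyzed through level sets by \citet{bourgain}, \citet{hr} and \citet{bdjr}. With our reduction, Theorem~1.1 of the last paper would give $\log^2(s/\eta)$ in place of $\log s$ on finite domains. \citet{bik} reached a single logarithm of the sparsity, at fixed distortion, for sampled unitary matrices with entries of equal modulus. Our Lemma~\ref{lem:quad} uses their method of entropic descent, which we do not claim as new. We prove the lemma because we need it for arbitrarily correlated features and at every accuracy. Our adaptive lower bound borrows binary subspaces and the second moment method from \citet{blasiok}. The additional task here is to make the bad directions arise as optimal residuals of a GP regression.

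\section{Background on Information Gain and Random Features}

\paragraph{Random Fourier features.} We work under one assumption.

\begin{assumption}[Kernel and domain]\label{ass}
The set $\X\subset\mathbb R^d$ is compact, and $k(x,x')=\E\cos(\omega^\top(x-x'))$ for a random frequency $\omega$ with $\sigma_p^2=\E\|\omega\|^2<\infty$.
\end{assumption}

Let $P$ be the law of $\xi=(\omega,b)$, where $b$ is uniform on $[0,2\pi]$ and independent of $\omega$. Put $\psi_x(\xi)=\sqrt2\cos(\omega^\top x+b)$. Since $\psi_x(\omega,b)=\psi_x(-\omega,-b)$, symmetrizing the law of $\omega$ has no effect on the features. Draw $\xi_1,\dots,\xi_D$ independently from $P$, let $P_D$ be their empirical measure, and set $\phi(x)=D^{-1/2}(\psi_x(\xi_j))_{j\le D}$. Writing $Pg$ for $\int g\,dP$, we have $k(x,x')=P\psi_x\psi_{x'}$ and $\phi(x)^\top\phi(x')=P_D\psi_x\psi_{x'}$.

\paragraph{Information gain.} A data set $\Dt=(x_i)$ is a list of \emph{at most} $n$ points of $\X$, with repetitions allowed. Let $\mathbf K$ be its Gram matrix, $\mathbf k_x=(k(x_i,x))_i$, and $\Phi$ the matrix with rows $\phi(x_i)^\top$. For $\lambda>0$, the exact and approximate posterior variances are
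\[
\sigma^2(x)=1-\mathbf k_x^\top(\mathbf K+\lambda I)^{-1}\mathbf k_x,\qquad
\hat\sigma^2(x)=\lambda\,\phi(x)^\top(\Phi^\top\Phi+\lambda I)^{-1}\phi(x).
\]
The information gain is $\IG(x|\Dt)=\frac12\log(1+\sigma^2(x)/\lambda)$, and \texttt{RFIG} is $\hIG(x|\Dt)=\frac12\log(1+\hat\sigma^2(x)/\lambda)$. Our bounds involve
\begin{equation}\label{eq:param}
N=\frac n\lambda,\quad s=4(1+N),\quad R=\sigma_p\diam(\X),\quad H=\min\{\log(3|\X|),\ d\log(e+sR)\}.
\end{equation}
The letters $C,c$ denote positive universal constants that may change from line to line.

\paragraph{The existing bound.} Let $\epsilon=\sup_{x,x'}|\phi(x)^\top\phi(x')-k(x,x')|$. In our notation, \citet{radji} prove
\begin{equation}\label{eq:old}
|\hIG(x|\Dt)-\IG(x|\Dt)|\le\frac{\epsilon(1+N)^2+\epsilon^2N}{2\lambda}.
\end{equation}
They deduce that $D=O\big(\frac{ds^4}{(\lambda\varepsilon)^2}\log\frac{Rs^2}{\lambda\varepsilon\delta}\big)$ features give a small additive error $\varepsilon$ with probability $1-\delta$.

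\section{Sharp Bounds for Random Feature Information Gain}

We first improve \eqref{eq:old} deterministically, then exploit the independence of the features, and finally show that the resulting rates are optimal. Appendix~\ref{app} contains the proofs.

\subsection{Derivation}\label{sec:der}

Fix a data set and a query $x$. For weights $a=(a_i)$, define the residual $r_a=\psi_x-\sum_ia_i\psi_{x_i}$ and the objectives
\[
F(a)=Pr_a^2+\lambda\|a\|_2^2,\qquad
\hat F(a)=\|\phi(x)-\Phi^\top a\|_2^2+\lambda\|a\|_2^2=P_Dr_a^2+\lambda\|a\|_2^2.
\]

\begin{proposition}[Comparison of objectives]\label{prop:var}
We have $\sigma^2(x)=\min F$, $\hat\sigma^2(x)=\min\hat F$, and
\begin{equation}\label{eq:l1}
(1+\|a\|_1)^2\le sF(a)\qquad\text{for all }a.
\end{equation}
If $|\hat F(a)-F(a)|\le\eta F(a)$ for all $a$, then
\begin{equation}\label{eq:rel}
|\hat\sigma^2(x)-\sigma^2(x)|\le\eta\,\sigma^2(x),\qquad
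|\hIG(x|\Dt)-\IG(x|\Dt)|\le\eta\,\IG(x|\Dt)\le\frac\eta{2\lambda}.
\end{equation}
In particular, \eqref{eq:rel} holds with $\eta=s\epsilon$ for any feature map with uniform kernel error $\epsilon$.
\end{proposition}

The minimum formulas are the classical description of kriging variance. The last assertion already makes \eqref{eq:old} a relative bound and lowers the feature requirement from $s^4$ to $s^2$.

\subsection{Error Bounds}\label{sec:upper}

We distinguish data that may be chosen after seeing the features from data chosen beforehand:
\[
\Ead=\E\sup_{\Dt}\sup_{x\in\X}|\hIG(x|\Dt)-\IG(x|\Dt)|,\qquad
\Efix=\sup_{\Dt}\E\sup_{x\in\X}|\hIG(x|\Dt)-\IG(x|\Dt)|.
\]

\paragraph{Adaptive data.} This is the setting of \eqref{eq:old}.

\begin{theorem}[Sharp RFIG error bound]\label{thm:main}
Under Assumption~\ref{ass}, let $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the bounds \eqref{eq:rel} hold for all data sets and all $x\in\X$, with
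\[
\eta=C(\sqrt\vartheta+\vartheta),\qquad \vartheta=\frac{s\,(H\log s+\log(1/\delta))}{D}.
\]
Moreover,
\[
\Ead\le\frac C\lambda\min\Big\{1,\sqrt{\frac{Hs\log s}D}\Big\}.
\]
\end{theorem}

\begin{corollary}[Number of features]\label{cor}
For $\eta\in(0,1]$, relative error $\eta$ holds for all data sets and queries, with probability at least $1-\delta$, once
\[
D\ge C\eta^{-2}s\,\big(H\log s+\log(1/\delta)\big).
\]
Taking $\eta=2\lambda\varepsilon$ gives additive error $\varepsilon$, for any $\varepsilon\le1/(2\lambda)$.
\end{corollary}

\paragraph{Fixed data.} Here the costs of the domain and of the sample size add, even though the bound remains uniform in the query.

\begin{theorem}[Error bound for fixed data]\label{thm:fixed}
Under Assumption~\ref{ass}, for every $\lambda>0$,
\[
\Efix\le\frac C\lambda\min\Big\{1,\sqrt{\frac{H+s\log s}D}\Big\}.
\]
\end{theorem}

\subsection{Matching Lower Bounds}\label{sec:lower}

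\begin{theorem}[Optimality]\label{thm:lower}
Let $n\ge1$ and $\lambda\ge1$.
\begin{enumerate}
\item[(a)] Let $d\ge2$ and $m\ge1$ be integers with $dm\ge C\log s$. There are a finite $\X\subset\mathbb R^d$ and a kernel satisfying Assumption~\ref{ass}, with $H\le Cdm$ and $R\le(Cdm)^m$, such that for all $D\ge1$,
\[
\Ead\ge\frac c\lambda\min\Big\{1,\sqrt{\frac{dm\,s\log s}D}\Big\}.
\]
\item[(b)] Let $d\ge C\log s$ and $\X=\{0,1\}^d$, so that $H\le Cd$. There is a kernel satisfying Assumption~\ref{ass} such that for all $D\ge1$,
\[
\Efix\ge\frac c\lambda\min\Big\{1,\sqrt{\frac{d+s\log s}D}\Big\}.
\]
\end{enumerate}
In both cases, \texttt{RFIG} underestimates the information gain by the stated amount with probability at least $c$.
\end{theorem}

Thus $\Theta\big(Hs\log s/(\lambda\varepsilon)^2\big)$ features are necessary and sufficient in the worst case for additive error $\varepsilon\le c/\lambda$ on adaptive data, at a small constant failure probability. The parameter $m$ also shows that a dependence on the diameter is needed. If $R$ is allowed to be as large as $R_0$, and $R_0$ is large enough, we may take $m\asymp\log R_0/\log(d\log R_0)$.

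\subsection{Application to the Gaussian Kernel}\label{sec:gauss}

The kernels of Theorem~\ref{thm:lower} are built for the purpose. The kernel used by \citet{radji} is almost as hard.

\begin{proposition}[Gaussian kernel]\label{prop:gauss}
Let $k(x,x')=e^{-\|x-x'\|^2/2}$, $\lambda\ge1$, $N\ge C$ and $d\ge C$. Let $\X$ be the ball of radius $4\log N$ in $\mathbb R^d$. For all $D\ge1$,
\[
\frac{c}{\lambda(\log\log s)^2}\min\Big\{1,\sqrt{\frac{ds}D}\Big\}
\le\Ead\le
\frac C\lambda\min\Big\{1,\sqrt{\frac{ds\log s\,\log(ds)}D}\Big\}.
\]
\end{proposition}

\section{Consequences for Exploration in RL}\label{sec:rl}

\paragraph{Regularization.} If $\lambda=n\lambda_0$, the bound \eqref{eq:old} decays like $1/n$, but the bonus itself is at most $1/(2n\lambda_0)$. An agent that normalizes its bonuses needs a relative guarantee. Corollary~\ref{cor} provides one at a cost nearly linear in $1/\lambda_0$.

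\paragraph{Redrawing the features.} If fresh features are drawn after the data are collected, Theorem~\ref{thm:fixed} applies conditionally on the data. This requires storing the data and rebuilding $\Phi^\top\Phi$, but the saving can be large. Take the kernel of Theorem~\ref{thm:lower}(a) with $m=1$ and $d\asymp s\log s$. Expected error $c/\lambda$ is reached with $O(s\log s)$ features on each fixed data set, and requires $\Omega((s\log s)^2)$ features on all data sets at once. Table~\ref{tab} collects the rates.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Result}&\textbf{Data}&\textbf{Order of $D\cdot(\lambda\varepsilon)^2$}\\
\midrule
\citet{radji}&adaptive&$ds^4\log(Rs^2/(\lambda\varepsilon))$ suffices\\
Theorems~\ref{thm:main} and~\ref{thm:lower}(a)&adaptive&$Hs\log s$, optimal\\
Theorems~\ref{thm:fixed} and~\ref{thm:lower}(b)&fixed&$H+s\log s$, optimal\\
\bottomrule
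\end{tabular}
\caption{Features needed for additive error $\varepsilon\le c/\lambda$ at all queries, with constant confidence.}\label{tab}
\end{table}

\section{Conclusion}

The worst-case feature requirement of \texttt{RFIG} is nearly linear in $n/\lambda$. The entropy of the domain multiplies this cost for adaptive data and adds to it for fixed data.

\paragraph{Future directions.} Our rates are sharp in terms of $(s,H,D)$ when $\lambda\ge1$ and $H\gtrsim\log s$. Logarithmic gaps remain for the Gaussian kernel, and for bounds expressed through $(d,R)$ alone. The lower bounds use worst-case data. We do not show that a particular RL agent collects such data, and it would be interesting to know whether one does.

\begin{thebibliography}{99}\small
\bibitem[Avron et~al.(2017)]{avron} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker, A.~Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. \emph{ICML}, 2017.
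\bibitem[B{\l}asiok et~al.(2019)]{blasiok} J.~B{\l}asiok, P.~Lopatto, K.~Luh, J.~Marcinek, S.~Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. arXiv:1903.12135, 2019.
\bibitem[Boucheron et~al.(2013)]{blm} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Bourgain(2014)]{bourgain} J.~Bourgain. An improved estimate in the restricted isometry problem. \emph{Geometric Aspects of Functional Analysis}, 2014.
\bibitem[Brugiapaglia et~al.(2020)]{bdjr} S.~Brugiapaglia, S.~Dirksen, H.~C.~Jung, H.~Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. arXiv:2005.06994, 2020.
\bibitem[Burstein et~al.(2026)]{bik} W.~Burstein, A.~Iosevich, B.~Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.
\bibitem[Calandriello et~al.(2019)]{calandriello} D.~Calandriello, L.~Carratino, A.~Lazaric, M.~Valko, L.~Rosasco. Gaussian process optimization with adaptive sketching: scalable and no regret. \emph{COLT}, 2019.
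\bibitem[Haviv and Regev(2017)]{hr} I.~Haviv, O.~Regev. The restricted isometry property of subsampled Fourier matrices. \emph{Geometric Aspects of Functional Analysis}, 2017.
\bibitem[Janson(1997)]{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Jorgensen and Pedersen(1998)]{jp} P.~Jorgensen, S.~Pedersen. Dense analytic subspaces in fractal $L^2$-spaces. \emph{J.~Anal.~Math.}, 75, 1998.
\bibitem[Mutn\'y and Krause(2018)]{mutny} M.~Mutn\'y, A.~Krause. Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. \emph{NeurIPS}, 2018.
\bibitem[Radji and Maillard(2026)]{radji} W.~Radji, O.-A.~Maillard. Information-based exploration via random features for reinforcement learning. arXiv:2607.17981, 2026 (ACML 2025).
\bibitem[Rahimi and Recht(2007)]{rr} A.~Rahimi, B.~Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
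\bibitem[Rothaus(1976)]{rothaus} O.~Rothaus. On ``bent'' functions. \emph{J.~Combin.~Theory A}, 20, 1976.
\bibitem[Sriperumbudur and Szab\'o(2015)]{ss} B.~Sriperumbudur, Z.~Szab\'o. Optimal rates for random Fourier features. \emph{NeurIPS}, 2015.
\bibitem[Tropp(2015)]{tropp} J.~Tropp. An introduction to matrix concentration inequalities. arXiv:1501.01571, 2015.
\bibitem[Wang et~al.(2018)]{wang} Z.~Wang, C.~Gehring, P.~Kohli, S.~Jegelka. Batched large-scale Bayesian optimization in high-dimensional spaces. \emph{AISTATS}, 2018.
\end{thebibliography}

\newpage
\appendix
\begin{center}\LARGE\bfseries Supplementary Materials\end{center}

\section{Full Proofs}\label{app}

Write $\Delta=P_D-P$ and $\|g\|_P=(Pg^2)^{1/2}$, and let $\varsigma_j$ be independent uniform signs. We use symmetrization, contraction, bounded differences, convex concentration and Dudley's bound in their standard forms \citep{blm}. We also use the following consequence of Bousquet's inequality \citep[Theorem~12.5]{blm}. Consider a separable class of centered functions that contains $0$, with $|g|\le B$ and $Pg^2\le\Lambda$. Then $Z=\sup_gP_Dg$ satisfies
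\begin{equation}\label{eq:bous}
\Pr\big[Z>2\E Z+C\sqrt{\Lambda y/D}+CBy/D\big]\le e^{-y}\qquad(y>0).
\end{equation}
Since $0\le\sigma^2\le1$ and $0\le\hat\sigma^2\le2$, we always have
\begin{equation}\label{eq:triv}
|\hIG-\IG|\le\frac{|\hat\sigma^2-\sigma^2|}{2\lambda}\le\frac1\lambda.
\end{equation}

\subsection{Comparison of Objectives}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
The quadratic $F(a)=1-2a^\top\mathbf k_x+a^\top(\mathbf K+\lambda I)a$ has minimum $\sigma^2(x)$, attained at $a=(\mathbf K+\lambda I)^{-1}\mathbf k_x$. The same computation gives $\min\hat F=\hat\sigma^2(x)$, because $I-\Phi^\top(\Phi\Phi^\top+\lambda I)^{-1}\Phi=\lambda(\Phi^\top\Phi+\lambda I)^{-1}$.

Next, $1=\|\psi_x\|_P\le\|r_a\|_P+\|a\|_1$ and $\|a\|_1\le\sqrt n\|a\|_2$. By Cauchy--Schwarz,
\[
1+\|a\|_1\le\|r_a\|_P+2\sqrt N\sqrt\lambda\|a\|_2\le\sqrt{(1+4N)F(a)},
\]
which gives \eqref{eq:l1}. Taking minima in $(1-\eta)_+F\le\hat F\le(1+\eta)F$ gives the variance bound in \eqref{eq:rel}. By concavity, $\log(1+\theta y)$ is at least $\theta\log(1+y)$ for $\theta\in[0,1]$ and at most $\theta\log(1+y)$ for $\theta\ge1$. This gives the bound on $\hIG$. Finally, $|\hat F(a)-F(a)|\le\epsilon(1+\|a\|_1)^2\le s\epsilon F(a)$.
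\end{proof}

\subsection{A Quadratic Process on the $\ell_1$ Ball}

For $f\in\mathbb R^D$ write $\|f\|_D^2=D^{-1}\sum_jf_j^2$. For $S\subseteq\{1,\dots,D\}$ write $Q(S)=|S|/D$. The next proof combines level sets \citep{bourgain,hr}, entropic descent \citep{bik}, and the change of measure familiar from PAC-Bayesian bounds.

\begin{lemma}[Quadratic Rademacher bound]\label{lem:quad}
Let $\mathcal A=-\mathcal A\subset[-1,1]^D$ be finite, let $H\ge\max(1,\log|\mathcal A|)$, and let $L\ge1$ be an integer. Then
\[
\E\sup_{f\in\operatorname{conv}\mathcal A}\frac{|D^{-1/2}\sum_j\varsigma_jf_j^2|}{(\|f\|_D^2+4^{-L})^{1/2}}\le C\sqrt{LH}.
\]
\end{lemma}

\begin{proof}
For $p\ge1$ put $t_p=2^{-p}$, $\tau_p=t_p/8$, $p^*=\max(p,L)$ and $\gamma_p=16^{-p^*}$.

\paragraph{Levels.} For $|y|\le1$,
\[
y^2=\min(y^2,t_L^2)+\sum_{l=1}^Lg_l(y),\qquad g_l(y)=\min(y^2,4t_l^2)-\min(y^2,t_l^2).
\]
For each $S$, the maximal inequality gives $\E\sup_f|D^{-1/2}\sum_{j\in S}\varsigma_jf_j|\le\sqrt{2HQ(S)}$. By contraction, the term $\min(y^2,t_L^2)$ contributes at most $4t_L\sqrt{2H}$ to the expected numerator. It therefore contributes at most $C\sqrt H$ to the expected ratio.

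The function $g_l$ is $4t_l$-Lipschitz, takes values in $[0,3t_l^2]$, and vanishes on $[-t_l,t_l]$. Define
\[
Z_l(S)=\sup_{f\in\operatorname{conv}\mathcal A}\Big|D^{-1/2}\sum_{j\in S}\varsigma_jg_l(f_j)\Big|,\qquad
Y_l(S)=\frac{(Z_l(S)-\E Z_l(S))_+}{6t_l^2\sqrt{Q(S)}},
\]
with $Y_l(\emptyset)=0$. Contraction gives $\E Z_l(S)\le12t_l\sqrt{HQ(S)}$. Bounded differences give $\Pr[Y_l(S)>y]\le e^{-2y^2}$. Hence
\begin{equation}\label{eq:ZS}
Z_l(S)\le12t_l\sqrt{Q(S)}\big(\sqrt H+t_lY_l(S)\big),\qquad\E e^{Y_l(S)^2}\le2.
\end{equation}

\paragraph{Descent.} Fix $f=\sum_{a\in\mathcal A}\mu(a)a$, where $\mu$ is a probability vector. We maintain a probability vector $\nu$, initially uniform, and its mean $h=\sum_a\nu(a)a$. In phase $p=1,2,\dots$, let $J=\{j:|f_j-h_j|>\tau_p\}$ for the current $h$. As long as $Q(J)>\gamma_p$, draw $j$ uniformly from $J$, let $\theta$ be the sign of $f_j-h_j$, and replace $\nu$ by $\nu'(a)\propto\nu(a)e^{\theta\tau_pa_j}$. By Hoeffding's lemma,
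\[
\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\mu\|\nu')=\theta\tau_pf_j-\log\sum_a\nu(a)e^{\theta\tau_pa_j}\ge\tau_p|f_j-h_j|-\frac{\tau_p^2}2\ge\frac{\tau_p^2}2.
\]
The initial divergence is at most $H$. So the numbers $n_p$ of updates in the phases always satisfy
\begin{equation}\label{eq:budget}
\sum_pn_pt_p^2\le128H.
\end{equation}
Let $h^p$ and $J_p$ be the values of $h$ and $J$ at the end of phase $p$. Then $Q(J_p)\le\gamma_p$.

The transcript $T_p$ lists the pairs $(j,\theta)$ of the first $p$ phases, with a mark at the end of each phase. It determines $h^1,\dots,h^p$ without reference to $f$. Let $\Pi_p$ be the following law on transcripts. Each symbol is a mark with probability $1/2$ and a uniform pair otherwise, and we stop at the $p$-th mark. In the likelihood ratio of $T_p$ with respect to $\Pi_p$, a mark contributes a factor $2$, and an update in phase $i$ contributes at most $4/\gamma_i$. Writing $\E_T$ for expectation over the descent, we get
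\[
\kappa_p:=\mathrm{KL}(\operatorname{law}(T_p)\|\Pi_p)\le p+5p^*\sum_{i\le p}\E_Tn_i.
\]
By \eqref{eq:budget} and $\sum_{l\ge i}t_l^2\le2t_i^2$,
\begin{equation}\label{eq:kappa}
\sum_{l\le L}t_l^2\kappa_l\le CLH,\qquad\kappa_p\le Cp^*4^pH.
\end{equation}

\paragraph{Covering the level sets.} For $l\le L$ and $p\ge l$, define the following functions of $T_p$:
\[
A_{l,p}=\{j:|h^p_j|>t_l-3\tau_p\},\qquad S_{l,p}=A_{l,p}\setminus\bigcup_{l\le i<p}A_{l,i}.
\]
For fixed $l$, the sets $S_{l,p}$ are disjoint. They cover $\{j:|f_j|>t_l\}$, because $J_p$ is empty for large $p$. If $j\in S_{l,l}$, then $j\in J_l$ or $|f_j|>t_l/2$. Summing a geometric series for each $j$ gives
\begin{equation}\label{eq:diag}
\sum_{l\le L}t_l^2Q(S_{l,l})\le6\|f\|_D^2+16^{-L}.
\end{equation}
If $p>l$ and $j\in S_{l,p}$, then $|h_j^p-h_j^{p-1}|>3\tau_p=\tau_p+\tau_{p-1}$, so $j\in J_p\cup J_{p-1}$. Thus
\begin{equation}\label{eq:off}
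Q(S_{l,p})\le17\gamma_p\qquad(p>l).
\end{equation}

\paragraph{Change of measure.} Put
\[
\Gamma=\log\Big(1+\sum_{l\le L}\sum_{p\ge l}2^{-l-p}\,\E_{T\sim\Pi_p}e^{Y_l(S_{l,p}(T))^2}\Big).
\]
This variable depends on the signs but not on $f$, and $\E\Gamma\le\log3$ by \eqref{eq:ZS}. For fixed signs, the Donsker--Varadhan inequality gives $\E_TY_l(S_{l,p})^2\le\kappa_p+2p+\Gamma$. By the covering property, \eqref{eq:ZS} and Cauchy--Schwarz,
\begin{align*}
\Big|D^{-1/2}\sum_j\varsigma_j\sum_{l\le L}g_l(f_j)\Big|&\le\sum_{l\le L}\sum_{p\ge l}\E_TZ_l(S_{l,p})\\
&\le C\sum_{l\le L}\sum_{p\ge l}t_l\sqrt{\E_TQ(S_{l,p})}\,\sqrt{H+t_l^2(\kappa_p+2p+\Gamma)}.
\end{align*}
By Cauchy--Schwarz in $l$, \eqref{eq:kappa} and \eqref{eq:diag}, the terms with $p=l$ sum to at most $C(\|f\|_D^2+4^{-L})^{1/2}\sqrt{LH+\Gamma}$. By \eqref{eq:kappa}, \eqref{eq:off} and $\sum_lt_l\le1$, the other terms sum to at most
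\[
C\sqrt{H+\Gamma}\sum_{p\ge1}2^p4^{-p^*}\sqrt{p^*}\le C2^{-L}\sqrt{L(H+\Gamma)}.
\]
Divide by $(\|f\|_D^2+4^{-L})^{1/2}$, take the supremum over $f$, and average over the signs.
\end{proof}

\subsection{Error Bound for Adaptive Data}

\begin{lemma}[Discretization]\label{lem:net}
There are a finite $\X_0\subseteq\X$ with $\log(2|\X_0|)\le CH$ and a map $x\mapsto\bar x\in\X_0$ such that $\|\psi_x-\psi_{\bar x}\|_P\le\sqrt2/s$ and
\[
\Omega:=\sup_{x,x'\in\X}\big|\Delta[(\psi_x-\psi_{\bar x})\psi_{x'}]\big|\qquad\text{satisfies}\qquad\E\Omega\le\frac Cs\sqrt{\frac HD}.
\]
\end{lemma}

\begin{proof}
If $H=\log(3|\X|)$ or $\X$ is a point, take $\bar x=x$. Otherwise let $\X_0$ be a net of radius $\rho=\diam(\X)/(1+sR)$ with at most $(3+2sR)^d$ points, and let $\bar x$ be a nearest point. The first two claims follow, since $\sigma_p\rho\le1/s$.

Given the features, the process $(x,x')\mapsto D^{-1/2}\sum_j\varsigma_j\psi_x(\xi_j)\psi_{x'}(\xi_j)$ has subgaussian increments with respect to $C(P_D\|\omega\|^2)^{1/2}$ times the Euclidean distance. Symmetrization and Dudley's bound for increments over distances at most $\rho$ give
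\[
\E\Omega\le\frac{C\sigma_p}{\sqrt D}\int_0^\rho\sqrt{d\log(1+2\diam(\X)/y)}\,dy\le C\sigma_p\rho\sqrt{H/D}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}]
Let $\mathcal F$ be the convex hull of $\{\pm\psi_x/\sqrt2:x\in\X\}$, and define $\mathcal F_0$ likewise from $\X_0$. Put
\[
Z=\sup\{|\Delta f^2|:f\in\mathcal F,\ Pf^2\le1/s\},\qquad Z_0=\sup\{|\Delta f^2|:f\in\mathcal F_0,\ Pf^2\le4/s\}.
\]
By \eqref{eq:l1}, the function $r_a/\sqrt{2sF(a)}$ belongs to the class defining $Z$, for every data set, query and $a$. Hence $|\hat F(a)-F(a)|\le2sZF(a)$, and \eqref{eq:rel} holds everywhere with $\eta=2sZ$.

Every $f$ in the class defining $Z_0$ has $P_Df^2\le Z_0+4/s$. Symmetrize, and apply Lemma~\ref{lem:quad} conditionally on the features with $L=\lceil\log_4s\rceil$. With Jensen's inequality this gives
\[
\E Z_0\le C\sqrt{\frac{H\log s}D}\sqrt{\E Z_0+\frac5s},\qquad\text{so}\qquad
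\E Z_0\le C\sqrt{\frac{H\log s}{sD}}+C\frac{H\log s}D.
\]
Given $f$ in the class defining $Z$, replace each $\psi_x$ in a representation of $f$ by $\psi_{\bar x}$. The resulting $\bar f\in\mathcal F_0$ has $\|\bar f\|_P\le s^{-1/2}+s^{-1}\le2s^{-1/2}$. Expanding $(f-\bar f)(f+\bar f)$ shows that $|\Delta(f^2-\bar f^2)|\le\Omega$. So $Z\le Z_0+\Omega$, and $\E Z$ obeys the same bound as $\E Z_0$.

Together with \eqref{eq:rel} and \eqref{eq:triv}, this proves the bound on $\Ead$. For the probability bound, apply \eqref{eq:bous} to the functions $\pm(f^2-Pf^2)$, with $B=1$, $\Lambda=1/s$ and $y=\log(1/\delta)$. The corollary follows by solving for $D$.
\end{proof}

\subsection{Error Bound for Fixed Data}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By \eqref{eq:triv} we may assume $D\ge H+s\log s$. Fix $\Dt$ and put $z(\xi)=(\mathbf K+\lambda I)^{-1/2}(\psi_{x_i}(\xi))_i$. Then $\|z\|^2\le2N\le s$, and $\Sigma=Pzz^\top$ satisfies $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le s$. Define
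\[
e_0=\sup_x|\Delta\psi_x^2|,\qquad e_1=\sup_x\|\Delta(z\psi_x)\|,\qquad e_2=\|\Delta(zz^\top)\|,\qquad\bar e=\max(e_0,e_1,e_2),
\]
with $e_1=e_2=0$ if $\Dt$ is empty. For $y=(\mathbf K+\lambda I)^{1/2}a$ we have $r_a=\psi_x-y^\top z$. Also $\|y\|^2=\|\psi_x-r_a\|_P^2+\lambda\|a\|_2^2$, so $\|y\|\le1+\sqrt{F(a)}$. Therefore
\[
|\hat F(a)-F(a)|\le\bar e(1+\|y\|)^2\le5\bar e(1+F(a)).
\]
If $5\bar e\le1$, taking minima gives $|\hat\sigma^2(x)-\sigma^2(x)|\le10\bar e$. If $5\bar e>1$, this bound is trivial. It remains to show that $\E\bar e\le C\sqrt{(H+s\log s)/D}$.

\paragraph{Bounding $e_0$.} The maximal inequality on $\X_0$ and Lemma~\ref{lem:net} give $\E e_0\le C\sqrt{H/D}$.

\paragraph{Bounding $e_2$.} We use the intrinsic matrix Bernstein inequality \citep[Corollary~7.3.2]{tropp}. For independent centered symmetric matrices $X_j$ with $\|X_j\|\le B$ and $\sum_j\E X_j^2\preceq\mathbf V$, it states that
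\[
\E\Big\|\sum_jX_j\Big\|\le C\big(\sqrt{\|\mathbf V\|\ell}+B\ell\big),\qquad\ell=\log(1+\operatorname{tr}\mathbf V/\|\mathbf V\|).
\]
Take $X_j=(z(\xi_j)z(\xi_j)^\top-\Sigma)/D$, $B=s/D$ and $\mathbf V=s(\Sigma+uu^\top)/D$ for any unit vector $u$. Then $s/D\le\|\mathbf V\|\le2s/D$ and $\ell\le\log(s+2)$. Hence $\E e_2\le C\sqrt{s\log s/D}\le C$.

\paragraph{Bounding $e_1$.} Replacing $x$ by $\bar x$ changes $\Delta(z\psi_x)$ by at most $\sqrt N\,\Omega$ in norm. For $x\in\X_0$ and given features, $\|D^{-1}\sum_j\varsigma_jz(\xi_j)\psi_x(\xi_j)\|$ has mean at most $\sqrt{2s/D}$. As a function of the signs it is convex, with Lipschitz constant at most $\sqrt{2(1+e_2)/D}$. Symmetrization, convex concentration and the maximal inequality give
\[
\E e_1\le C\sqrt{s/D}+C\sqrt{H(1+\E e_2)/D}+\sqrt N\,\E\Omega\le C\sqrt{(s+H)/D}.\qedhere
\]
\end{proof}

\subsection{From Residuals to Underestimation}

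An \emph{instance} is a data set together with a query. Its \emph{optimal residual} is $r=r_a$ for the minimizer $a$ of $F$. We have $Pr^2\le1$, and $r^2\le2s$ by \eqref{eq:l1}. The next lemma is a one-sided minoration of Sudakov type.

\begin{lemma}[Underestimation]\label{lem:minor}
There are universal $c_0,M_0>0$ with the following property. Let $\lambda\ge1$, and consider $M\ge M_0$ instances with optimal residuals $r_u$. Suppose that $g_u=r_u^2-Pr_u^2$ satisfy
\[
|g_u|\le B,\qquad0<\Lambda\le Pg_u^2\le2\Lambda,\qquad Pg_ug_{u'}\le c_0\Lambda\quad(u\ne u').
\]
Then
\[
\max_u(\IG_u-\hIG_u)_+\ge\frac c\lambda\min\Big\{\frac\Lambda B,\sqrt{\frac{\Lambda\log M}D}\Big\}
\]
holds in expectation, and also with probability at least $c\min(1,\Lambda/B)$.
\end{lemma}

\begin{proof}
Let $Z_D=\max_u(-P_Dg_u)_+$, so that $0\le Z_D\le1$. Evaluating $\hat F$ at the minimizer of $F$ gives $\hat\sigma_u^2\le\sigma_u^2+P_Dg_u$. On $[0,1]$, the derivative of $y\mapsto\frac12\log(1+y/\lambda)$ is at least $1/(4\lambda)$. So the maximum in the statement is at least $Z_D/(4\lambda)$.

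Put $D_0=\lceil2B^2\log M/\Lambda\rceil$, and first suppose that $D\ge D_0$. Let $\theta=\sqrt{\log M/(2\Lambda D)}\le1/(2B)$. Then $P_u=(1-\theta g_u)P$ is a probability measure. Under $P_u^{\otimes D}$, the variable $-P_Dg_u$ has mean at least $\theta\Lambda$ and variance at most $3\Lambda/D$. By Chebyshev's inequality, $Z_D\ge\theta\Lambda/2$ with probability at least $1-24/\log M\ge1/2$.

The mixture $M^{-1}\sum_uP_u^{\otimes D}$ has a density $\mathcal L$ with respect to $P^{\otimes D}$, and
\[
\E\mathcal L^2=\frac1{M^2}\sum_{u,u'}(1+\theta^2Pg_ug_{u'})^D\le\frac{e^{2\Lambda\theta^2D}}M+e^{c_0\Lambda\theta^2D}=1+M^{c_0/2}.
\]
By Cauchy--Schwarz, under the true law,
\[
\Pr[Z_D\ge\theta\Lambda/2]\ge\frac1{4(1+M^{c_0/2})}>M^{-c_0},
\]
provided $M_0$ is large in terms of $c_0$. Comparing this with \eqref{eq:bous} at $y=c_0\log M$ gives
\[
\theta\Lambda/2\le2\E Z_D+C(\sqrt{c_0}+c_0)\theta\Lambda.
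\]
For small $c_0$ we conclude that $\E Z_D\ge\theta\Lambda/8\ge c\sqrt{\Lambda\log M/D}$. Integrating \eqref{eq:bous} gives $\E Z_D^2\le C((\E Z_D)^2+\Lambda/D+B^2/D^2)\le C(\E Z_D)^2$. The Paley--Zygmund inequality now gives the probability bound.

Finally, $P_{D+1}$ is the average of its leave-one-out empirical measures, so $\E Z_D$ is nonincreasing in $D$ by convexity. For $D<D_0$ this yields $\E Z_D\ge\E Z_{D_0}\ge c\Lambda/B$, where we used $\Lambda\le B^2$. Since $Z_D\le1$, we also have $\Pr[Z_D\ge\E Z_D/2]\ge\E Z_D/2$.
\end{proof}

\begin{lemma}[Spiked residuals]\label{lem:spike}
There are universal $\zeta\in(0,1)$ and $q_0$ with the following property. Let $\lambda\ge1$, $q_0\le q\le N\le4q$ and $\alpha\in[1/6,1/4]$. Consider $M\ge M_0$ instances and events $E_u$ that depend only on $\omega$. Suppose that
\[
P(E_u)=\frac1{2q},\qquad P(E_u\cap E_{u'})\le\frac\zeta{2q}\quad(u\ne u'),\qquad
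\Big||r_u|-\alpha\sqrt{2q}\,|\cos b|\one_{E_u}\Big|\le2+\zeta\sqrt q\quad\text{a.s.}
\]
Then $\max_u(\IG_u-\hIG_u)_+\ge\frac c\lambda\min\{1,\sqrt{s\log M/D}\}$, in expectation and with probability at least $c$.
\end{lemma}

\begin{proof}
Let $\tilde r_u=\alpha\sqrt{2q}|\cos b|\one_{E_u}$ and $\Lambda_0=\frac34\alpha^4q$. Then $P\tilde r_u^2\le1$, $P\tilde r_u^4=\Lambda_0$, and $P\tilde r_u^2\tilde r_{u'}^2\le\zeta\Lambda_0$ for $u\ne u'$. Moreover,
\[
\|g_u-\tilde r_u^2\|_P\le1+(2+\zeta\sqrt q)\big\||r_u|+\tilde r_u\big\|_P\le5+2\zeta\sqrt q\le C(q^{-1/2}+\zeta)\sqrt{\Lambda_0}.
\]
For small $\zeta$ and large $q_0$, Lemma~\ref{lem:minor} therefore applies with $\Lambda=\frac34\Lambda_0\asymp s$ and $B=2s$.
\end{proof}

\subsection{Matching Lower Bounds}

Suppose that a location occurs $\ell$ times in a data set and carries total weight $a$. It is optimal to split this weight evenly, and the penalty is then $\lambda a^2/\ell$. Both constructions below use $q\le N$ locations, each repeated $\lfloor\lambda\rfloor$ times, so they have at most $n$ points. In this subsection $\mathbf K$ and $\mathbf k_x$ refer to the distinct locations. We will arrange that $\mathbf K\mathbf k_x=\mathbf k_x$. The optimal total weights are then
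\begin{equation}\label{eq:alpha}
a=2\alpha\,\mathbf k_x,\qquad\alpha=\frac1{2(1+\lambda/\lfloor\lambda\rfloor)}\in\Big[\frac16,\frac14\Big].
\end{equation}
Let $N_0$ be a large universal constant.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We first embed a binary cube in $\mathbb R^{d-1}$, as in the spectral Cantor measures of \citet{jp}. Put $p=(d-1)m\ge dm/2$, and let $G$ be the least even integer with $\pi p/(G-1)\le\zeta$. For $v,w\in\{0,1\}^{(d-1)\times m}\cong\mathbb F_2^p$, define
\[
y_v=\Big(\sum_{i=1}^mv_{ji}G^{i-1}\Big)_{j<d},\qquad\omega_w=\pi\Big(\sum_{i=1}^mw_{ji}G^{1-i}\Big)_{j<d}.
\]
The inner product $\omega_w^\top y_v$ is the sum of the terms $\pi w_{ji}v_{ji'}G^{i'-i}$. Those with $i'>i$ are multiples of $2\pi$, and those with $i'<i$ sum to at most $\zeta$. Thus
\begin{equation}\label{eq:walsh}
\big|\cos(\omega_w^\top y_v+b)-(-1)^{\langle v,w\rangle}\cos b\big|\le\zeta.
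\end{equation}
If $v\ne v'$, choose a row $j$ in which they differ, and the first $i$ with $v_{ji}\ne v'_{ji}$. The coefficient of $w_{ji}$ in $\omega_w^\top(y_v-y_{v'})$ is an odd multiple of $\pi$. So for uniform $w$,
\begin{equation}\label{eq:orth}
\E_w\cos(\omega_w^\top(y_v-y_{v'}))=\one_{v=v'}.
\end{equation}

\paragraph{Small $N$.} Take $\X=\{(0,y_v)\}_v$, the frequency $\omega=(0,\omega_w/2)$ with $w$ uniform, and the empty data set. The query $(0,y_v)$ has $g_v=\cos(\omega_w^\top y_v+2b)$. By \eqref{eq:orth}, Lemma~\ref{lem:minor} applies with $M=2^p$, $B=1$ and $\Lambda=1/2$. For every $N$, it gives an underestimation of
\begin{equation}\label{eq:prior}
\frac c\lambda\min\{1,\sqrt{dm/D}\}.
\end{equation}
This suffices when $N<N_0$.

\paragraph{The kernel for $N\ge N_0$.} Choose $q=2^h$ with $q\le N<2q$. The hypothesis on $dm$ ensures that $p\ge4h$. Let $t_*=\arcsin(q^{-1/2})$ and $\X=\{\pm t_*,\pi/2\}\times\{y_v\}_v$. Let $\omega=(1,0)$ with probability $1/2$, and otherwise let $\omega=(0,\omega_w)$ with $w$ uniform. By \eqref{eq:orth},
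\[
k((t,y_v),(t',y_{v'}))=\tfrac12\cos(t-t')+\tfrac12\one_{v=v'}.
\]
Both here and for small $N$, we have $|\X|\le3\cdot2^p$ and $R\le CdG^{m-1}\le(Cdm)^m$.

\paragraph{The instances.} For each $h$-dimensional subspace $V\subset\mathbb F_2^p$, choose a nontrivial character $\chi:V\to\{\pm1\}$ and a vector $v_*\notin V$. The data locations are $(\chi(v)t_*,y_v)$ for $v\in V$, and the query is $x=(\pi/2,y_{v_*})$. Then
\[
\mathbf K=\tfrac12\cos^2(t_*)\one\one^\top+\tfrac1{2q}\chi\chi^\top+\tfrac12I,\qquad\mathbf k_x=\frac\chi{2\sqrt q}.
\]
Since $\one^\top\chi=0$, we have $\mathbf K\chi=\chi$. By \eqref{eq:alpha}, the optimal weights are $\alpha\chi/\sqrt q$.

At $\omega=(1,0)$, the optimal residual equals $-\sqrt2(1-\alpha)\sin b$. Let $E_V$ be the event that $\omega=(0,\omega_w)$ and $(-1)^{\langle v,w\rangle}=\chi(v)$ for all $v\in V$. It has probability $1/(2q)$. At $\omega=(0,\omega_w)$ we have $\sum_{v\in V}\chi(v)(-1)^{\langle v,w\rangle}=q\one_{E_V}$. With \eqref{eq:walsh}, we obtain at every frequency
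\[
\big|r_V+\alpha\sqrt{2q}\cos b\,\one_{E_V}\big|\le\sqrt2+\sqrt2\,\alpha\zeta\sqrt q\le2+\zeta\sqrt q.
\]

\paragraph{Packing.} Let $l=\lceil h/2\rceil$. A uniformly random $h$-dimensional subspace $V'$ contains $l$ given independent vectors with probability at most $2^{(h-p)l}$. A fixed $V$ contains at most $2^{hl}$ such tuples. Hence
\[
\Pr[\dim(V\cap V')\ge l]\le2^{-(p-2h)l}\le2^{-ph/4}.
\]
A maximal family with pairwise intersections of dimension less than $l$ therefore has $M\ge2^{ph/4}$ members. For distinct members, the event $E_V\cap E_{V'}$ prescribes $\langle\cdot,w\rangle$ on $V+V'$, which has dimension at least $3h/2$. So $P(E_V\cap E_{V'})\le\frac12q^{-3/2}\le\zeta/(2q)$. Lemma~\ref{lem:spike} applies, and $\log M\ge c\,dm\log s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
For $m=1$, the bound \eqref{eq:prior} uses one data set and queries in $\{0,1\}^d$. It proves the claim if $N<N_0$ or $d\ge s\log s$. In the remaining case, choose $q=2^h$ with $h$ even and $q\le N<4q$. We use $h+2\le d$ coordinates and set the others to zero.

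Let $\beta(v)=v_1v_2+v_3v_4+\dots+v_{h-1}v_h\bmod2$ be the standard bent function on $\mathbb F_2^h$ \citep{rothaus}. Let $\tilde u$ be $u$ with the entries of each pair swapped. Checking one pair at a time gives
\begin{equation}\label{eq:bent}
\sum_w(-1)^{\beta(w)+\langle w,v\rangle}=\sqrt q\,(-1)^{\beta(v)},\qquad\beta(u+v)=\beta(u)+\beta(v)+\langle\tilde u,v\rangle\pmod2.
\end{equation}
Take $w\in\{0,1\}^h$ and $w_0\in\{0,1\}$ independent and uniform. Let $\omega$ be $\pi(w,\beta(w),0)$ or $\pi(w,w_0,1)$, each with probability $1/2$. The data locations are $(v,0,\beta(v))$ for all $v\in\{0,1\}^h$, and the queries are $(u,1,0)$ for $u\in\{0,1\}^h$. All queries share the same data set.

Averaging over $w$ gives $\mathbf K=I$. For the query $(u,1,0)$, frequencies of the second type contribute nothing to $\mathbf k_x$, because $w_0$ is uniform. By \eqref{eq:bent}, $\mathbf k_x(v)=(-1)^{\beta(u+v)}/(2\sqrt q)$. So \eqref{eq:alpha} applies.

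At frequencies of the first type, \eqref{eq:bent} gives $r_u=\pm\sqrt2(1-\alpha)\cos b$. At frequencies of the second type,
\[
r_u=\sqrt2\cos b\Big(\pm1-\frac\alpha{\sqrt q}\sum_v(-1)^{\beta(u+v)+\beta(v)+\langle w,v\rangle}\Big)
=\sqrt2\cos b\,\big(\pm1-\alpha\sqrt q\,(-1)^{\beta(u)}\one_{w=\tilde u}\big).
\]
The events $E_u=\{\text{second type},\ w=\tilde u\}$ are disjoint and have probability $1/(2q)$. Lemma~\ref{lem:spike} with $M=q$ gives the lower bound $\frac c\lambda\min\{1,\sqrt{s\log s/D}\}$, which suffices since $d<s\log s$.
\end{proof}

\subsection{The Gaussian Kernel}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Here $\omega\sim\mathcal N(0,I_d)$ and $H\le Cd\log(ds)$, so the upper bound follows from Theorem~\ref{thm:main}. For the lower bound, we build one planar instance whose optimal residual has a large fourth moment, and then rotate it. As in \citet{avron}, a grid is tuned to the tail of the spectral measure. We add one point slightly off the grid, which forces the optimal weights to be large.

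Let $\gamma=C_1(\log\log N)^2/N$ for a large constant $C_1$, and let $t=\sqrt\gamma$. Define $W$ by $\Pr[\omega_1>W]=\gamma$. For large $N$ we have $2\le W\le\sqrt{2\log N}$.

\paragraph{An interpolation filter.} For $i\in\mathbb Z$ put
\[
\tau_i=\frac{(2i+1)\pi}{2W},\qquad f_i=\frac{2(-1)^i}{\pi(2i+1)}e^{-\tau_i^2/(2W^2)}.
\]
By the Fourier series of the square wave,
\[
A_\infty(y):=\sum_if_ie^{\ii\tau_iy}=\E\operatorname{sign}\cos\Big(\frac{\pi(y+Y/W)}{2W}\Big),\qquad Y\sim\mathcal N(0,1).
\]
The square wave equals $1$ on $(-W,W)$. By Jensen's inequality and the usual Gaussian tail estimates,
\[
\E|1-A_\infty(\omega_1)|^2\le4\Pr[|\omega_1+Y/W|\ge W]\le8\Pr[\omega_1\ge W-1/(2W)]\le C\gamma.
\]
Let $\mathcal I=\{i:|\tau_i|\le2W^2\}$, $A(y)=\sum_{\mathcal I}f_ie^{\ii\tau_iy}$ and $S=\sum_{\mathcal I}|f_i|$. Since $\sum_i|2i+1|^{-1}e^{-\tau_i^2/(4W^2)}\le C\log W$, we have $S\le C\log W$ and $|A-A_\infty|\le Ce^{-W^2}\log W$. Hence $\E|1-A(\omega_1)|^2\le C\gamma$.

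\paragraph{The instance.} For $i\in\mathcal I$, repeat $(\tau_i,0)$ exactly $\lceil\lambda|f_i|S/\gamma\rceil$ times. Repeat $(0,t)$ exactly $\lceil\lambda/\gamma\rceil$ times. The query is $(0,1)$. All these points have norm at most $4\log N$. The data set has at most $\lambda(1+S^2)/\gamma+CW^3\le n$ points, when $C_1$ and then $N$ are large.

Give total weight $a_*$ to $(0,t)$ and $a_i$ to $(\tau_i,0)$. Then $r_a=\sqrt2\operatorname{Re}(e^{\ii b}\Psi)$, where
\[
\Psi(\omega_1,\omega_2)=U(\omega_2)-\sum_{\mathcal I}a_ie^{\ii\tau_i\omega_1},\qquad U(\omega_2)=e^{\ii\omega_2}-a_*e^{\ii t\omega_2}.
\]
By independence, $Pr_a^2=\E|\Psi|^2=\Var U+\E|\E U-\sum_{\mathcal I}a_ie^{\ii\tau_i\omega_1}|^2$. Here
\[
\Var U=1-e^{-1}-2a_*\varrho+a_*^2(1-e^{-t^2}),\qquad\varrho=e^{-(1+t^2)/2}(e^t-1).
\]
Clearly $\varrho\ge t/e$. Since $\varrho$ is the covariance of $e^{\ii\omega_2}$ and $e^{\ii t\omega_2}$, Cauchy--Schwarz gives $\varrho\le t$.

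\paragraph{The optimal $a_*$ is large.} For every $a$ we have $F(a)\ge1-e^{-1}-2|a_*|t$. Now try $a_*=\theta/t$ and $a_i=(\E U)f_i$, with $t\le\theta\le1$. The mean $\E U$ is real, and $|\E U|\le2\theta/t$. The penalty is at most $(a_*^2+(\E U)^2)\gamma$. Therefore
\[
F(a)\le1-e^{-1}-2\theta/e+C\theta^2.
\]
A small constant $\theta$ gives $\min F\le1-e^{-1}-c$. The minimizer must then have $|a_*|\ge c/t$.

\paragraph{The fourth moment.} From now on $a$ is the minimizer. Since $e^{\ii\tau_i(y-2W)}=-e^{\ii\tau_iy}$, we have $\Psi(y,\omega_2)+\Psi(y-2W,\omega_2)=2U(\omega_2)$. By convexity,
\[
|\Psi(y,\omega_2)|^4+|\Psi(y-2W,\omega_2)|^4\ge2(|a_*|-1)^4.
\]
For $y>W$, the Gaussian density is larger at $y-2W$ than at $y$. Integrating over $y>W$ gives $\E|\Psi|^4\ge\gamma(|a_*|-1)^4\ge c/\gamma$. As $Pr^4=\frac32\E|\Psi|^4$, the function $g=r^2-Pr^2$ satisfies
\[
\Lambda:=Pg^2\ge c/\gamma\ge cs/(\log\log s)^2.
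\]

\paragraph{Rotations.} Embed the instance in $\mathbb R^d$ by a $d\times2$ matrix $O$ with orthonormal columns. This replaces $g$ by $g_O(\omega,b)=g(O^\top\omega,b)$. Gebelein's inequality \citep[Chapter~10]{janson} states that functions of two jointly Gaussian standard vectors have correlation at most the operator norm of their cross-covariance. We apply it conditionally on $b$. Since $|\E[g|b]|=|\operatorname{Re}(e^{2\ii b}\E\Psi^2)|\le1$, we get
\[
Pg_Og_{O'}\le1+\|O^\top O'\|\,\Lambda.
\]
For independent uniform $O$ and $O'$, each of the four entries of $O^\top O'$ exceeds $c_0/4$ in modulus with probability at most $2e^{-cd}$. For large $d$, a union bound yields $M\ge\max(M_0,e^{cd})$ matrices with $\|O^\top O'\|\le c_0/2$ for all distinct pairs. For large $N$ we also have $1\le c_0\Lambda/2$. Lemma~\ref{lem:minor} with $B=2s$ completes the proof.
\end{proof}

\end{document}
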